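# Overlapping Target Wake Time: How Much Wakefulness Does Age-Optimal Polling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target Wake Time (TWT) fixes in advance when each Wi-Fi station is awake. If service periods are disjoint, the access point cannot react to a lost update, and the Age of Information (AoI) is about $2-p$ times that of always-awake polling, where $p$ is the success probability. We let service periods overlap and ask how fast this gap closes as the energy budget grows. We consider $N$ identical stations with independent per-slot losses and duty budget $K/N$ each, and let $N\to\infty$ with $K$ fixed. The optimal relative excess age is $\Theta(1/K)$ if stations wake in disjoint groups. It is $\Theta(1/K^2)$ with one agreement per station and a common service-period duration, and $\Theta(1/K^3)$ with one agreement and arbitrary durations. With two agreements it is $e^{-\Theta(K)}$, and further agreements can only improve the constant in the exponent. The lower bounds hold for all causal polling policies. The upper bounds allow any fixed per-wake overhead, but except for grouping they require very large $N$.

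**Index Terms:** Age of Information; Target Wake Time; polling; limited flexibility; energy efficiency

## I. Introduction

A monitor that collects updates over a lossy channel keeps its Age of Information [2] low by reacting to losses: when a poll fails, it polls again. Battery-powered stations make this difficult, because the station that should be polled next is usually asleep.

Wang, Sheng and Zhang [1] pose AoI minimization over the periodic wake agreements of TWT. They require service periods (SPs) to be disjoint and approximate the best disjoint schedule within a constant factor. They leave slot-by-slot polling policies out of the comparison, since those policies need every station to be reachable at all times.

There is a wide range between these two models. When the access point (AP) triggers each transmission, several stations can be awake together without colliding, and the AP can choose among them. We ask how many stations must be awake at a time, and in what pattern, for fixed agreements to match always-awake polling.

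We answer this for $N\to\infty$ identical stations with independent per-slot losses and a fixed total duty budget $K$. The contributions are:

- **Groups** (Sections III–IV). Disjoint SPs lose a factor $2-p$ at every budget. Sharing SPs within disjoint groups reduces the relative excess to $\Theta(1/K)$.
- **Lower bounds** (Section V). With one agreement per station the excess is $\Omega(K^{-3})$, and it is $\Omega(K^{-2})$ if all SPs have the same duration. No number of agreements does better than $e^{-O(K)}$.
- **Schedulers and guarantees** (Sections VI–VII). Three schedulers match these three bounds. Thus, for large $K$, identical stations should receive unequal agreements, and a second agreement changes the decay from polynomial to exponential.
- **Weights** (Section VII). The upper bounds extend to finitely many types of weights and channels, with budgets proportional to the ideal air-time shares.

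## II. Related Work

**AoI scheduling.** Kadota et al. [3] show that serving the oldest source is optimal for identical, always-reachable sources. Their Theorem 6 gives the lower bound that serves as our benchmark, and our Proposition 1 rearranges their sample-path argument. Sleep has been studied for contention-based access [5] and for a cellular device under discontinuous reception [6].

**TWT.** Busacca et al. [4] schedule TWT for time-sensitive traffic and energy efficiency. The closest work is [1], from which we take the agreements, the duty budgets, the per-wake overhead and a renewal formula. We know of no earlier bounds on the optimal AoI as a function of SP overlap.

**Limited flexibility.** Chains outperform disjoint groups in manufacturing [7], and sparse expanders nearly match full flexibility in static allocation [8] and in queueing [9]. A small flexible fraction of the resources can already change delay scaling [10]. In hashing, two bins of size $O(\log(1/\varepsilon))$ per key give utilization $1-\varepsilon$ [11]. That is the precedent for our two-agreement scheduler.

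The recursion in Theorem 3 is analogous to that of the supermarket model [12], [13], and independence through tree-like dependence is familiar from load balancing [14]. The new constraint here is arithmetic: one agreement gives a station a single progression of intervals. The exponent 3 comes from this constraint.

## III. System Model

Time is slotted, and $N$ stations report to one AP. An *agreement* is an integer triple $(T,\phi,d)$ with $1\le d\le T$. Its holder is awake in the slots $\phi+kT+\{0,\dots,d-1\}$, $k\in\mathbb Z$. Each station holds finitely many agreements, fixed in advance.

**Channel.** In each slot the AP polls at most one awake station, which sends a fresh sample. The poll succeeds if $Z_t=1$, where the $Z_t$ are i.i.d. Bernoulli$(p)$ and $0<p<1$. We call such slots *good* and write $q=1-p$. The polling policy may be randomized and may depend on the whole past.

**Energy.** An agreement uses energy at rate $(d+c)/T$, where $c\ge0$ is the per-wake overhead. Each station's total rate is at most $K/N$. Hence at most $K$ stations are awake on average.

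**Objective.** A delivery in slot $t$ is stamped $t+1$. The age $A_i(t)$ is the time since station $i$'s last delivery, with $A_i(0)=0$. Put $\tau=N/p$ and
$$\bar A=\limsup_{H\to\infty}\frac1{NH}\sum_i\int_0^H\mathbb E A_i(t)\,dt,\qquad \varepsilon=\frac{\bar A}{\tau/2}-1 .$$
We call $\varepsilon$ the *excess*. For each class of schedules in Table I, let $E(K)=\limsup_{N\to\infty}\inf\varepsilon$, with the infimum over schedules in the class and all policies.

*Table I. Classes of wake schedules.*

| Optimal excess | Restriction |
|---|---|
| $E_{\rm disj}$ | wake sets are pairwise disjoint |
| $E_{\rm grp}$ | any two wake sets are equal or disjoint |
| $E_{\rm eq}$ | one agreement per station, with a common $d$ |
| $E_1,\ E_2$ | at most one, or two, agreements per station |
| $E_\infty$ | none |

**Scope.** Stations stay awake for their entire SPs, agreements are never renegotiated, and the overhead $c$ uses energy but no air time. The channel is the per-attempt model of [1]. The schedulers with $d=1$ also apply under the per-SP block fading of [1]. Constants may depend on $p$ and $c$. A construction for more than $N$ stations is used by simulating the surplus stations.

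## IV. Single-Group Structure

Cut $[0,H]$ at each station's deliveries, and call the pieces *gaps*. Let $W$ count the good slots before $H$ in which nobody is polled.

**Proposition 1 (excess identity).** With the sum taken over the gap lengths $X$ of all stations,
$$\varepsilon=\limsup_{H\to\infty}\frac1{pH}\,\mathbb E\Big[W+\sum (X/\tau-1)^2\Big].$$

*Proof.* If there are $\Gamma$ deliveries, there are $\Gamma+N$ gaps, of total length $NH=p\tau H$. Hence
$$\sum (X/\tau)^2=\sum(X/\tau-1)^2+2pH-\Gamma-N.$$
The integrated age is $\sum X^2/2$, and $\mathbb EW=pH-\mathbb E\Gamma$. ∎

Thus $\varepsilon\ge0$. Always-awake round robin, retrying each station until it succeeds, has $\varepsilon=q/N$. So $\tau/2$ is asymptotically the always-awake optimum.

**Lemma 1 (one group).** If $g$ stations share a wake set of density $\alpha$, their total expected age has lower time average at least $g(g+q)/(2p\alpha)$.

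*Proof.* Let $\psi(n)=\mathbb E(g-\mathrm{Bin}(n,p))^+$, interpolated linearly. It is convex, since $\psi(n)-\psi(n+1)=p\Pr(\mathrm{Bin}(n,p)<g)$ is nonincreasing.

Suppose $n$ slots of the group are stamped in $(t-u,t]$, where $t\ge u$. Then at least $\psi(n)$ members have age at least $u$ at time $t$, in expectation. The time average of $n$ is $\alpha u$. By Jensen's inequality and Fatou's lemma, the total age is at least
$$\int_0^\infty\psi(\alpha u)\,du=\frac1\alpha\Big(\sum_{n\ge0}\psi(n)-\frac g2\Big).$$
Since $\sum_n\Pr(\mathrm{Bin}(n,p)=j)=1/p$ for every $j$, we have $\sum_n\psi(n)=g(g+1)/(2p)$. ∎

**Theorem 1 (groups).** Let $g=\lfloor K/(1+c)\rfloor\ge1$. Then $E_{\rm disj}(K)=q$ and $q/K\le E_{\rm grp}(K)\le q/g$. Both lower bounds hold for every $N$.

*Proof.* Let the groups have sizes $g_j$ and densities $\alpha_j$. Since $\sum\alpha_j\le1$, Cauchy–Schwarz gives $\sum g_j^2/\alpha_j\ge N^2$. Since $\alpha_j\le K/N$, we also have $\sum g_j/\alpha_j\ge N^2/K$. Lemma 1 gives $\varepsilon\ge q/K$. If all $g_j=1$, the two sums coincide and $\varepsilon\ge q$.

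Conversely, give each group of $g$ stations one slot in every $T=\lceil N/g\rceil$, and use round robin with retries inside the group. A gap is $T$ times a sum of $g$ geometric variables, so $\bar A=T(g+q)/(2p)$. Groups of size one give the disjoint case. ∎

**Example 1 (running).** Take $N=500$, $p=1/2$, $c=0$ and a duty budget of 2%, so that $K=10$ and $\tau/2=500$. Every disjoint schedule has $\bar A\ge750$. Groups of ten achieve $525$, which is optimal among grouped schedules.

## V. The Overlapping-Schedule Problem

Even unrestricted wake patterns leave some excess, because all of a station's slots may fail.

**Proposition 2 (any number of agreements).** Let $\lambda=p^{-1}\ln(1/q)$. Every schedule and policy has $\varepsilon\ge 2e^{-\lambda K}/(\lambda K)$.

*Proof.* Consider the time-averaged expected fraction of stations with age at least $u$. It is at least $1-u/\tau$, since deliveries occur at rate at most $p$. It is also at least $q^{Ku/N}=e^{-\lambda Ku/\tau}$, by Jensen's inequality applied to a station's number of awake slots in the last $u$ time units. Integrate the first bound over $[0,\tau]$ and the second over $[\tau,\infty)$. ∎

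One agreement faces a stronger obstruction. Over $K^2$ slots, the number of good slots fluctuates by order $K$. A fraction of order $1/K$ of the deliveries must therefore move to another SP. That SP is at least about $N/K$ slots away, so each move costs order $K^{-2}$ in Proposition 1. The next proof makes this precise.

**Theorem 2 (one agreement).** Let $K\ge1$ and $N>44K^2/q$. If each station holds one agreement, every policy has
$$\varepsilon\ge\frac{qp^2}{1056\,K^3}.$$
If all durations are equal, then $\varepsilon\ge qp^2/(1056K^2)$.

*Proof.* Let the durations range from $d_{\min}$ to $d_{\max}$, and put
$$\delta=\tfrac14\min(1,pd_{\min}/K),\qquad \kappa=\min(K,d_{\max}),\qquad B=\lceil32\kappa^2/(pq)\rceil .$$
Then $B\le33\kappa^2/(pq)<3\tau/4$. Call a gap *punctual* if $|X-\tau|\le\delta\tau$, and let $U$ count the other gaps.

*Runs.* The *run* of a gap is the set of awake slots in which a delivery would end it punctually. It is known when the gap starts. Station $i$ sleeps for $T_i-d_i\ge d_i(N/K-1)>2\delta\tau$ slots between SPs. So a run is a possibly empty interval inside one SP.

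*One block.* Take a block of $B$ consecutive slots, $S$ of them good. Among the gaps in progress at its start, let $n$ have runs that end in the block, and let $n'$ have runs that contain its last slot. Both numbers are determined before the block.

A punctual gap is longer than $B$, so at most $n+n'$ deliveries in the block end punctual gaps. Hence at least $(S-n-n')^+$ good slots are unused or end unpunctual gaps. Also, at least $(n-S)^+$ gaps outlive a run that ends in the block. Each of these is unpunctual or is one of the $N$ final gaps. For any family of disjoint blocks in $[0,H]$, therefore,
$$2U+W+N\ \ge\sum_{\text{blocks}}\big(|S-n|-n'\big). \tag{1}$$

*Fluctuation.* Let $S'$ be an independent copy of $S$, and put $Y=S-S'$. Then $\mathbb EY^2=v:=2Bpq\ge64\kappa^2$ and $\mathbb EY^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt v/2$. Since $n$ is independent of $S$, we get $\mathbb E|S-n|\ge\frac12\mathbb E|Y|\ge2\kappa$.

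*Boundary term.* Sum $\mathbb En'$ over all possible last slots. Counting awake stations bounds the sum by $KH+O(1)$ as $H\to\infty$. Counting the slots in each run bounds it by $d_{\max}(pH+N)$. So it is at most $\kappa H+O(1)$.

Averaging (1) over the $B$ alignments of consecutive blocks gives $\mathbb E[2U+W]\ge\kappa H/B-O(1)$. By Proposition 1,
$$\varepsilon\ge\frac{\delta^2\kappa}{2pB}\ge\frac{q\delta^2}{66\kappa}.$$
We always have $\delta\ge p/(4K)$ and $\kappa\le K$, which gives the first bound. With equal durations, $\delta\ge p\kappa/(4K)$ and $\kappa\ge1$, which gives the second. ∎

## VI. The Schedulers

Two of the schedulers need stations that meet in a slot to have independent histories. Small perturbations of the periods achieve this exactly, over a bounded number of wakes.

**Lemma 2 (tree-like progressions).** For all positive integers $F,D$ there is a $C$ with the following property. For any reals $P_1,\dots,P_F\ge1$, there are partitions $\Pi_1,\dots,\Pi_F$ of $\mathbb Z$ into two-sided arithmetic progressions such that:

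1. every difference in $\Pi_f$ lies in $[P_f,P_f+C]$;
2. if $\sigma_f(n)$ is the predecessor of $n$ in its progression of $\Pi_f$, then for each $n$ the points $\sigma_{f_k}\cdots\sigma_{f_1}(n)$ are distinct over all words $f_1\cdots f_k$ with $0\le k\le D$.

Call the progressions *lines*. The densities of the lines of $\Pi_f$ sum to one, so their number lies in $[P_f,P_f+C]$.

Divide time into equal *cells*, indexed by integers, and into *epochs* of $R$ consecutive cells. Each line carries a state kept by the AP. Every cell updates its $F$ incoming states by the same rule, using fresh randomness. Laws $\mu_1,\dots,\mu_F$ are *invariant* if independent inputs with these laws give outputs with the same marginal laws. At the start of each epoch the AP redraws all states independently, using $\mu_f$ on $\Pi_f$.

**Lemma 3 (independence).** Suppose the laws are invariant and $R\le D\min_fP_f$. Then in every cell the incoming states are independent with laws $\mu_f$. Moreover, the earlier history of any one of these lines is independent of the other incoming states.

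Both lemmas are proved in Appendix A.

**OLDEST-AWAKE.** Let $g=\lfloor K/(1+c)\rfloor$. Use one-slot cells, $F=g$, $P_f=N/g$ and $R=\lfloor DN/g\rfloor$. Each line is a station with $d=1$, and its state is a counter in $\{1,2,\dots\}$. The AP polls the awake station with the largest counter, breaking ties uniformly. On success that counter becomes 1. Every other awake counter, including that of a failed poll, increases by 1.

**BUFFER-GROUPS.** Most stations are *plain* and have one long SP per epoch. The others form groups with short, frequent SPs. The AP serves these groups slightly early or late so that the plain stations stay on schedule.

Let $b$ be the largest power of 16 not exceeding $K/(14+c)$. A cell consists of $J=b^3$ frames of $b$ slots. Define
$$s_k=2^{k+4},\qquad \theta_0=b/2,\qquad\theta_{k+1}=\theta_k+2^{-k/2}\,b/2,$$
for $0\le k\le k^*$, where $s_{k^*}=b^{1/4}$. All $\theta_k$ are below $5b/2$. Each frame contains disjoint intervals called *ports*, one of length $\lceil8s_k/p\rceil$ for each $k$. Put $r=pb-\sum_k2s_k$. For large $b$ the ports fit and $r\ge pb/2$. Let $R=\lceil N/(Jpb-4b)\rceil$.

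- *Groups.* Apply Lemma 2 with $D=b$, one partition for each frame–port pair $(j,k)$, and $P_{(j,k)}=Rs_k/b$. Each line is a group of $2b$ stations, awake in port $k$ of frame $j$ of its cells. Its state is an integer surplus $h\le s_k$.
- *Plain stations.* Each of the $R$ cell positions in an epoch has $\lfloor Jr-3b\rfloor$ plain stations. The $i$th is awake in those frames $j$ of its cell that satisfy $i-3b\le jr<i+3b+r$.

> **Algorithm 1: one cell of BUFFER-GROUPS**
>
> Set $Q_0=0$. For $j=1,\dots,J$:
>
> 1. *Targets.* Let $u_0$ be $16\max(-1,\min(1,Q_{j-1}/b))$, rounded without bias to an adjacent integer. For $k\ge1$, let $u_k=s_k\,\mathrm{sgn}(Q_{j-1})\mathbf 1\{|Q_{j-1}|>\theta_k\}$.
> 2. *Groups.* In port $k$, continue the group's round robin with retries until it has made $2s_k+u_k-h$ deliveries or the port ends. Its new state is $h'=h+(\text{deliveries})-2s_k$.
> 3. *Plain stations.* Use all other slots to poll the plain stations in order, each until success. If the next one is asleep, or none remains, idle and simulate the outcome with a $p$-coin.
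> 4. *Update.* Set $Q_j=Q_{j-1}+(\text{successes in step 3, including simulated ones})-r$.

**TWO-CHANCE.** Let $m=\lfloor(K-5)/2-c\rfloor$. A cell consists of layers $1,\dots,D+1$ in time order. Layer $r$ has $m^D$ intervals called *bins*, indexed by $\{1,\dots,m\}^D$. Each has $\ell_r$ slots, as specified in Appendix D.

For $r\le D$, take every pair of bins in layers $r$ and $r+1$ whose indices agree outside coordinate $r$. Assign to the pair one station, awake in both bins. In each bin the AP first polls the stations that missed in their earlier bin, and then those making their first attempt. Both lists are in uniformly random order, and each station is polled until success or the end of the bin. Concatenate $\lceil N/(Dm^{D+1})\rceil$ cells with separate stations, and repeat periodically.

## VII. Performance Guarantees

**Theorem 3 (equal durations).** If $g=\lfloor K/(1+c)\rfloor\ge1$, OLDEST-AWAKE gives $E_{\rm eq}(K)\le\pi^2/(3g^2)$.

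**Theorem 4 (one agreement).** For $K\ge K_0(p,c)$, BUFFER-GROUPS gives $E_1(K)\le C(p,c)/K^3$.

**Theorem 5 (two agreements).** For $K\ge K_0(c)$, TWO-CHANCE gives $E_2(K)\le e^{-K/24}$.

The proofs, including the invariant laws, are in Appendices B–D. Together with Sections IV and V they give the full hierarchy.

**Corollary 1.** For fixed $0<p<1$ and $c\ge0$, as $K\to\infty$,
$$E_{\rm disj}=q,\quad E_{\rm grp}=\Theta(K^{-1}),\quad E_{\rm eq}=\Theta(K^{-2}),\quad E_1=\Theta(K^{-3}),\quad E_2,\,E_\infty=e^{-\Theta(K)}.$$

**Example 2 (concluded).** Keep $p=1/2$ and $c=0$, and let $N\to\infty$. At $K=10$, the best grouping has excess 5% and OLDEST-AWAKE has at most 3.3%. At $K=50$, the figures are 1% and at most 0.14%.

Now allow weights $w_i>0$ and success probabilities $p_i\in(0,1)$. Put $\Sigma=\sum_i\sqrt{w_i/p_i}$ and $x_i=\sqrt{w_i/p_i}/\Sigma$. Even with all stations awake, the weighted total age is at least $\Sigma^2/2$ [3, Theorem 6].

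**Proposition 3 (weights and unequal channels).** Suppose there are finitely many fixed types $(w,p)$ in fixed positive proportions, and station $i$ has budget $Kx_i$. As $N\to\infty$, the upper bounds of Theorems 1, 3, 4 and 5 hold for the relative excess over $\Sigma^2/2$, with the worst constants among the types.

*Proof.* Fix a construction and its depth $D$, if it has one. For type $j$ it has a cell length $B_j$ independent of $N$. Every SP lies in a cell, and every period is a multiple of $B_j$.

Let $X_j$ be the sum of $x_i$ over type $j$. Given $\gamma>0$, choose integers $n_j,\Lambda$ with $(1-\gamma)X_j\le n_jB_j/\Lambda\le X_j$. In a repeating superframe of $\Lambda$ slots, reserve $n_j$ intervals of length $B_j$ for type $j$. Divide its stations equally among these positions, rounding up, and run a separate copy of the construction in each.

Each copy is slowed by the factor $\Lambda/B_j$, up to bounded timing errors. Station $i$ therefore uses energy at most $Kx_i$. If the copy has excess $\varepsilon$, its mean age is at most $(1+\varepsilon+o(1))/(2p_ix_i(1-\gamma))$. Finally $\sum_iw_i/(2p_ix_i)=\Sigma^2/2$. Let $\gamma\to0$. ∎

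## VIII. Conclusion

In large networks with independent losses, fixed wake agreements can approach always-awake polling with a bounded average number of stations awake. For identical stations, reaching excess $\varepsilon$ takes a total duty of order $1/\varepsilon$ with groups and $\varepsilon^{-1/2}$ with one agreement of common duration. It takes order $\varepsilon^{-1/3}$ with one arbitrary agreement, and $\log(1/\varepsilon)$ with two.

These are limit theorems, and we report no simulations. The schedulers of Section VI need populations far beyond those of a real Wi-Fi cell. Three questions remain open: the smallest $N$ at which each rate appears, the best constant in the exponential rate, and the effect of losses that are correlated across slots.

## References

[1] H. Wang, B. Sheng, X. Zhang, "Age-optimal Target Wake Time: Provably good wake schedules for energy-constrained Wi-Fi status updating," arXiv:2608.21596, 2026.

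[2] S. Kaul, R. Yates, M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, E. Modiano, "Scheduling policies for minimizing Age of Information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018; arXiv:1801.01803.

[4] F. Busacca et al., "Target Wake Time scheduling for time-sensitive and energy-efficient Wi-Fi networks," *IEEE Trans. Mobile Comput.* 25(3), 2026.

[5] A. M. Bedewy, Y. Sun, R. Singh, N. B. Shroff, "Optimizing information freshness using low-power status updates via sleep-wake scheduling," *ACM MobiHoc*, 2020.

[6] H.-C. Lin, K.-H. Lin, H.-Y. Wei, "Age of Information for power-saving devices with DRX mechanism," arXiv:2611.08949.

[7] W. C. Jordan, S. C. Graves, "Principles on the benefits of manufacturing process flexibility," *Management Sci.*, 1995.

[8] X. Chen, J. Zhang, Y. Zhou, "Optimal sparse designs for process flexibility via probabilistic expanders," *Oper. Res.*, 2015.

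[9] J. N. Tsitsiklis, K. Xu, "Flexible queueing architectures," *Oper. Res.*, 2017; arXiv:1505.07648.

[10] J. N. Tsitsiklis, K. Xu, "On the power of (even a little) resource pooling," *Stochastic Systems*, 2012.

[11] M. Dietzfelbinger, C. Weidling, "Balanced allocation and dictionaries with tightly packed constant size bins," *Theoret. Comput. Sci.*, 2007.

[12] N. D. Vvedenskaya, R. L. Dobrushin, F. I. Karpelevich, "Queueing system with selection of the shortest of two queues: An asymptotic approach," *Probl. Inf. Transm.*, 1996.

[13] M. Mitzenmacher, "The power of two choices in randomized load balancing," *IEEE Trans. Parallel Distrib. Syst.*, 2001.

[14] M. Bramson, Y. Lu, B. Prabhakar, "Asymptotic independence of queues under randomized load balancing," *Queueing Systems*, 2012.

[15] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

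[16] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, 1964.

## Appendix

Below, $O_N(1)$ denotes a quantity that stays bounded as $N\to\infty$ with the other parameters fixed. We use the renewal formula of [1, Proposition 1] in the following form. Suppose a station delivers in each period $T$ independently with probability $p'$, always within a fixed window of bounded length. Then its average age is
$$T(1/p'-1/2)+O_N(1). \tag{2}$$

### A. Proofs for the tree-like progressions

*Proof of Lemma 2.* Choose distinct primes $L_1,\dots,L_F>D$, and put $L=\prod_fL_f$ and $M_f=L/L_f$. A *label* is a pair $(f,x)$ with $x\in\mathbb Z/M_f\mathbb Z$. Give the labels distinct powers of $D+1$ as weights $\omega(f,x)$.

Let $P_f^0$ be the least integer at least $P_f$ that is $1$ modulo $L_f$ and $0$ modulo $M_f$. Form $\Pi_f$ by splitting each class $x$ modulo $M_f$ into classes modulo $P_f^0+L\omega(f,x)$, which is a multiple of $M_f$. This gives property 1, and
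$$\sigma_f(n)=n-P_f^0-L\,\omega(f,n\bmod M_f).$$
A step $f$ lowers the residue modulo $L_f$ by one and preserves the residues modulo the other primes.

Suppose two different words of length at most $D$ lead from $n$ to the same point. Remove their common prefix, moving $n$ accordingly. Reduction modulo each $L_f$ shows that they contain every letter equally often. So both are nonempty, they start with letters $f\ne f'$, and their weight sums are equal. By uniqueness of expansion in base $D+1$, they use the same labels.

The first word uses $(f,n\bmod M_f)$. The second cannot use it: after its first step, its residue modulo $L_{f'}$ always differs from that of $n$, and $L_{f'}$ divides $M_f$. This is a contradiction. ∎

*Proof of Lemma 3.* Fix a cell $n$. The earlier history in this epoch of its line in $\Pi_f$ is determined by the cells of the epoch reached from $n$ by words starting with $f$. More precisely, it depends only on their randomness and on the initial draws entering them. If there are no such cells, it depends only on that line's initial draw.

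Words that stay in the epoch have length less than $D$. By Lemma 2, these sets of cells are disjoint for different $f$ and exclude $n$. Each initial draw enters only one cell, and different epochs use independent randomness. This proves both independence claims. The marginal laws follow from invariance, by induction on $n$. ∎

### B. Proof of Theorem 3

There are between $N$ and $N+gC$ stations, each with energy rate at most $(1+c)g/N\le K/N$.

*Invariant law.* Define
$$v_1=g,\qquad z_j=1-(1-v_j/g)^g,\qquad v_{j+1}=v_j-pz_j .$$
Since $0<z_j\le v_j$, the sequence $v_j$ is positive and decreasing, and its limit must be 0. Let a counter $y$ have $\Pr(y\ge j)=v_j/g$.

Feed $g$ independent such counters into a slot. The number of outgoing counters that are at least $j+1$ equals the number of incoming counters that are at least $j$, minus one if such a counter exists and the poll succeeds. Its mean is $v_j-pz_j=v_{j+1}$. By symmetry, the law is invariant.

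*Counters and ages.* At a wake, let $Y$ be the number of periods since the station's last delivery. The mean age over the preceding period is $Y-\frac12$ periods. By Lemma 3, whatever the station's history, it delivers at a given wake with probability at least $\beta=(p/g)^g$. Indeed, it suffices that all other counters equal 1, that it wins any tie, and that the slot is good. So $Y$ is dominated by a geometric variable with parameter $\beta$.

At the $k$th wake of an epoch, $Y=y$ unless $Y\ge k$. The expected discrepancies in one epoch thus sum to at most the second moment of that geometric variable, which is at most $2/\beta^2$. For large $N$, an epoch contains at least $D-1$ wakes of each station. Letting $N\to\infty$ and then $D\to\infty$,
$$1+E_{\rm eq}\le\frac{2p}{g}\Big(\mathbb Ey-\frac12\Big)=\frac{2p\sum_jv_j-pg}{g^2}. \tag{3}$$

*Evaluation.* Telescoping $v_j$ and $v_j^2$ gives $p\sum z_j=g$ and
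$$2p\sum v_jz_j=g^2+p^2\sum z_j^2\le g^2+pg.$$
Since $1-z_j\le e^{-v_j}$ and $v/(e^v-1)$ is decreasing,
$$p\sum v_j(1-z_j)\le\sum(v_j-v_{j+1})\frac{v_j}{e^{v_j}-1}\le\int_0^\infty\frac{v\,dv}{e^v-1}=\frac{\pi^2}6 .$$
Hence $2p\sum v_j\le g^2+pg+\pi^2/3$. Substitute this in (3). ∎

### C. Proof of Theorem 4

Throughout, $b$ is large in terms of $p$. We count simulated successes as good slots, so the outcomes remain i.i.d. Let $\tau'=RJb\ge\tau$ be the epoch length.

**Step 1: population and energy.** The groups of class $k$ contain at least $2s_kRJ$ stations, and at most $O_N(1)$ more. The total number $N'$ of stations therefore satisfies
$$N\le R(Jpb-4b)\le N'\le p\tau'+O_N(1).$$
Since $J=b^3$, both $N'/N$ and $\tau'/\tau$ are $1+O(b^{-3})$ as $N\to\infty$.

A plain station is awake in at most $6b/r+2\le14/p$ consecutive frames per epoch. A station of class $k$ has period at least $\tau's_k/b$. Every station thus holds one agreement, with energy rate at most $(14/p+c)b/\tau'\le K/N$.

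**Step 2: invariant laws.** If port $k$ has $S$ good slots and target $u$, the state update is
$$h'=\min(u,\ h+S-2s_k).$$
The requested number of deliveries is nonnegative, because $h\le s_k$ and $|u|\le s_k$.

We define the laws by induction on the frame $j$, assuming independent inputs. The laws for earlier frames determine the law of $Q_{j-1}$, and hence that of $u$. The target $u$ is independent of $(h,S)$. Following Loynes [15], take i.i.d. copies $(u^{(i)},S^{(i)})_{i\ge0}$ of $(u,S)$, and let $\mu_{j,k}$ be the law of
$$\min_{i\ge0}\Big(u^{(i)}+\sum_{l<i}(S^{(l)}-2s_k)\Big).$$
This is finite since $\mathbb ES\ge8s_k$. Separating the term $i=0$ shows that the law is invariant. So Lemma 3 applies.

Put $w=(-s_k-h)^+$ and $\zeta=(w+4s_k-S)^+$. Then
$$0\le u-h'\le\zeta. \tag{4}$$
The variable $w$ is stochastically dominated by $M=\max_{i\ge0}\sum_{l<i}(4s_k-S^{(l)})$. So is $\zeta$, because $(M+4s_k-S)^+$ has the law of $M$ for an independent $S$. Moreover $\mathbb Ee^{4s_k-S}\le e^{4s_k-8s_k(1-1/e)}\le e^{-s_k}$. Bounding the maximum by a sum,
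$$\mathbb Ee^{w},\ \mathbb Ee^{\zeta}\le\sum_{i\ge0}e^{-is_k}\le1+2e^{-s_k}. \tag{5}$$

If frame $j$ has $G_j$ good slots, then
$$Q_j=Q_{j-1}+G_j-pb+\sum_k(h_{j,k}-h'_{j,k}). \tag{6}$$
Invariance now gives $\mathbb EQ_j=0$ for all $j$.

**Step 3: concentration.** We claim that for all $j$, all $0\le k\le k^*$ and all $x\ge0$,
$$\Pr(|Q_j|>\theta_k+x)\le4e^{-s_kx/b}. \tag{7}$$
For $k\ge1$, applying (7) at level $k-1$ gives
$$\Pr(|Q_j|>\theta_k)\le\delta_k:=4\exp(-8\cdot2^{(k-1)/2}). \tag{8}$$

We use induction on $j$, the case $j=0$ being trivial. Assume (7) for all indices below $j$, and consider a frame $l\le j$. For $k\ge1$, (8) gives $|\mathbb Eu_{l,k}|\le s_k\delta_k$. For $k=0$, the identity $\mathbb EQ_{l-1}=0$ and (7) give
$$|\mathbb Eu_{l,0}|\le(16/b)\,\mathbb E(|Q_{l-1}|-b)^+\le4e^{-8}.$$

Define
$$\Xi_l^+=\sum_k(h_{l,k}+\zeta_{l,k}),\qquad \Xi_l^-=-\sum_kh_{l,k},\qquad \xi_l^\pm=\pm(G_l-pb)+\Xi_l^\pm .$$
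These depend only on the incoming states and outcomes of frame $l$. They are therefore independent across $l$. Since $h$ and $h'$ have the same law, (4) and (5) give
$$\mathbb E\Xi_l^\pm\le4e^{-8}+\sum_{k\ge1}s_k\delta_k+\sum_{k\ge0}2e^{-s_k}<1 .$$
Also $|\Xi_l^\pm|\le2b^{1/4}+V$, where $V=\sum_k(w_{l,k}+\zeta_{l,k})$. By (5), Cauchy–Schwarz and the independence of the ports, $\mathbb Ee^{V/2}\le2$.

Fix $k$ and put $\gamma=s_k/b\le b^{-3/4}$. From $e^z\le1+z+z^2e^{|z|}/2$ we obtain
$$\mathbb Ee^{2\gamma\Xi_l^\pm}\le1+2\gamma+O(\gamma^2\sqrt b)\le e^{\gamma s_k/2}.$$
Hoeffding's lemma gives $\mathbb Ee^{\pm2\gamma(G_l-pb)}\le e^{\gamma^2b/2}=e^{\gamma s_k/2}$. By Cauchy–Schwarz,
$$\mathbb Ee^{\gamma(\xi_l^\pm-s_k/2)}\le1. \tag{9}$$

Suppose $Q_j>\theta_k+x$, and let $i<j$ be the last index with $Q_i\le\theta_k$. In frames $i+2,\dots,j$, the targets sum to at least $s_k/2$. In frame $i+1$, the value of $Q_i$ minus the sum of the targets is at most $\theta_k$. Indeed, the targets are nonnegative if $Q_i\ge0$, and otherwise their sum has magnitude at most $2b^{1/4}\le\theta_k$. By (4) and (6),
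$$Q_j\le\theta_k+s_k/2+\sum_{l=i+1}^j(\xi_l^+-s_k/2).$$

As in Kingman's bound [16], read these sums backward from $j$. By (9), their exponentials at rate $\gamma$ form a nonnegative supermartingale. The maximal inequality gives
$$\Pr(Q_j>\theta_k+x)\le e^{-\gamma(x-s_k/2)}\le2e^{-\gamma x}.$$
The same argument applies to $-Q_j$, using $\xi^-$ and $h'\le u$. This proves (7).

**Step 4: plain stations.** By (7) with $k=k^*$, all $|Q_j|$ in a given cell are at most $3b$, except with probability at most $4Je^{-b^{1/4}/2}=O(b^{-3})$.

On this event, the $i$th success in step 3 of Algorithm 1 occurs for every $i\le Jr-3b$. It falls in a frame $j$ with
$$(j-1)r+Q_{j-1}<i\le jr+Q_j,$$
and plain station $i$ is awake in that frame. So every plain station of the cell delivers. Epochs are independent, and (2) bounds the age of each plain station by $(\tau'/2)(1+O(b^{-3}))+O_N(1)$.

**Step 5: groups.** Fix a group of class $k$, and put $\nu=2s_k$ and $m=b/s_k$. It has $m\nu$ members and period $T=\tau'/m+O_N(1)$. In this step $C$ denotes absolute constants. By invariance, (4), (5) and (8),
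$$\|h\|_6/\nu\le(\|u\|_6+\|\zeta\|_6)/\nu\le y_k:=C\exp(-2^{k/2}/2).$$

Write the number of deliveries in the group's last $n$ wakes as $n\nu+\Delta_n$. Within an epoch, the contributions to $\Delta_n$ telescope to an outgoing state minus an incoming state. For large $N$, $\Delta_n$ is therefore a sum of at most $2n/m+2$ independent terms, one per epoch. Each has mean zero and $L^6$ norm at most $2\nu y_k$.

By the Marcinkiewicz–Zygmund inequality, the sixth moment of a sum of $a$ independent centered terms is at most $Ca^3$ times their largest sixth moment. Hence
$$\mathbb E\Delta_n^6\le C(1+n/m)^3(\nu y_k)^6. \tag{10}$$

Under round robin, $((m-n)\nu-\Delta_n)^+$ members have no delivery in the last $n$ wakes. Averaged over the following period, the total age is thus at most
$$T\Big(\frac{m\nu}2+\sum_{n\ge1}((m-n)\nu-\Delta_n)^+\Big)+O_N(1),$$
where $n$ runs up to the number of wakes so far. Since $\mathbb E\Delta_n=0$,
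$$\mathbb E((m-n)\nu-\Delta_n)^+\le(m-n)^+\nu+\mathbb E(|\Delta_n|-|n-m|\nu)^+ .$$

For $n=m$, the last term is at most $C\nu y_k$ by (10). For $n\ne m$, it is at most
$$\frac{\mathbb E\Delta_n^6}{(|n-m|\nu)^5}\le\frac{C\nu y_k}{|n-m|^2},$$
because $1+n/m\le3|n-m|$ and $y_k$ is bounded. Summing over $n$, the expected total age is at most $T(m^2\nu/2+C\nu y_k)+O_N(1)$. The mean age in the group is therefore at most
$$\frac{\tau'}2\Big(1+Cy_k\frac{s_k^2}{b^2}\Big)+O_N(1).$$

Class $k$ contains a fraction $O(s_k/b)$ of the stations. All groups together thus contribute a relative excess of
$$O\Big(b^{-3}\sum_k8^ky_k\Big)=O(b^{-3}).$$
Steps 1 and 4 contribute the same order, and $b>K/(16(14+c))$. ∎

### D. Proof of Theorem 5

Throughout, $m$ is large in terms of $c$. Put $\eta=8e^{-m/12}$.

*One bin.* The $m$ bins feeding a bin of layer $r+1$ differ in coordinate $r$. Their ancestors are obtained by changing only earlier coordinates, so their histories are independent. By induction and symmetry, the number of stations that enter a bin of layer $r$ after a miss is $X\sim\mathrm{Bin}(m,a_r)$ for some $a_r$, with $a_1=0$. Define recursively
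$$\ell_r=\lceil(ma_r+m/2)/p\rceil .$$

Let $S\sim\mathrm{Bin}(\ell_r,p)$ count the good slots of the bin, and put $Y=X+m-S$. Then $m/2-1<\mathbb EY\le m/2$. The number of stations that miss their second chance is $(Y-m)^+$. For $r\le D$, the number that miss their first chance is $\min(m,Y^+)$, so
$$ma_{r+1}=\mathbb EY+\mathbb E(-Y)^+-\mathbb E(Y-m)^+ . \tag{11}$$

*Tails.* Suppose $ma_r\le m/2+1$, as holds for $r=1$. Then $p\ell_r\le m+2$ and $\operatorname{Var}Y\le5m/4+2$. For $x\ge m/2-1$ and large $m$, Bernstein's inequality gives
$$\Pr(\pm(Y-\mathbb EY)\ge x)\le\exp\Big(-\frac{x^2}{5m/2+4+2x/3}\Big)\le e^{-x/6}.$$
Integrating, both $\mathbb E(-Y)^+$ and $\mathbb E(Y-m)^+$ are at most $\eta$. By (11), $ma_{r+1}\le m/2+\eta$, which continues the induction. Each station therefore misses both chances with probability at most $\eta/m$, independently across periods.

*Period.* By (11), $|ma_{r+1}-ma_r-m+p\ell_r|\le\eta$. Summing over $r\le D$ and adding the last layer,
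$$\Big|p\sum_{r=1}^{D+1}\ell_r-Dm\Big|\le D\eta+2m+2 .$$
The common period is $T=\lceil N/(Dm^{D+1})\rceil\,m^D\sum_r\ell_r$. For $D$ large and then $N$ large, $|T/\tau-1|\le2\eta/m$.

*Energy and age.* Each station holds two agreements, with total energy rate at most
$$\frac{2m+4+2c}{pT}\le\frac{2m+5+2c}{N}\le\frac KN .$$
By (2),
$$1+E_2(K)\le\Big(1+\frac{2\eta}m\Big)\frac{1+\eta/m}{1-\eta/m}\le1+\frac{40}{m}e^{-m/12}.$$
Since $m\ge K/2-c-4$, the last term is at most $e^{-K/24}$ for $K\ge K_0(c)$. ∎
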